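# Forecasting Streaming Kaczmarz Solvers from Their Step Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Kaczmarz solvers handle linear inverse problems whose equations arrive in random blocks and are discarded after use. Whether such a solver should be stopped depends on what it would gain by continuing, but residual trackers describe only the progress already made. We determine how far ahead this gain can be forecast from the solver's own step lengths.

We assume a consistent i.i.d. stream whose steps obey an eighth-moment bound, and we allow any dimension and conditioning. After $k$ steps, we forecast the decrease in squared error between steps $k$ and $tk$, with $t$ bounded away from $1$. Accuracy is measured relative to the expected decrease over all $tk$ steps.

For blocks of bounded size, the minimax error is $k^{-\arcsin(1/t)/\pi}$, up to powers of $4+(\log k)/t$. It tends to zero exactly when $t=o(\log k)$. For blocks of unrestricted size, the threshold for $t$ falls to $(\log k)^{2/3+o(1)}$. Explicit weighted sums of squared step lengths attain both limits. The lower bounds apply to every forecast that sees only the step lengths, provided the moment constant exceeds an absolute constant.

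## 1 Introduction

Tomography, collocation and sketching can all produce more equations than can be stored. Following Pritchard and Patel [1], we model such a problem as a stream of blocks $(\tilde A_i,\tilde b_i)$ in $n$ unknowns, satisfying two assumptions.

**Assumption 1.** Some $x\in\mathbb R^n$ satisfies $\tilde A_ix=\tilde b_i$ almost surely for every $i$.

**Assumption 2.** The blocks are independent and identically distributed.

A generalized block randomized Kaczmarz (GBRK) method projects its iterate onto the solutions of each block in turn [2, 3]. The tracker in [1] averages the recent residuals and attaches an uncertainty set to that average. This reports how the solver has been doing. However, the decision to stop also depends on how much the error would fall if the solver kept running.

Let $d_i$ be the squared length of step $i$. Each step is an orthogonal projection, so
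$$U=d_{k+1}+\dots+d_K,\qquad K=tk,$$
is exactly the decrease in squared error between steps $k$ and $K$. We ask how accurately $U$ can be forecast from $d_1,\dots,d_k$. For blocks with orthonormal rows and the Euclidean metric, these are the squared residuals averaged in [1].

In this work, we answer this question under an eighth-moment condition with constant $L$ (Assumption 3). We take $t\ge t_0>1$ and measure the mean absolute error relative to $\mathbb E(d_1+\dots+d_K)$. The upper bounds hold for every $L$. The lower bounds need $L$ to exceed an absolute constant, and they use streams of high dimension.

1. **Bounded blocks.** The minimax error is $k^{-\arcsin(1/t)/\pi}$, up to powers of $4+(\log k)/t$. Consistent forecasting is possible exactly when $t=o(\log k)$. Single rows already give the lower bound (Theorems 1 and 2).
2. **Unrestricted blocks.** For every $\delta>0$, consistent forecasting is possible for $t\le(\log k)^{2/3-\delta}$ and impossible for $t\ge(\log k)^{2/3+\delta}$ (Theorems 1 and 3).
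3. **Estimating the error before reducing it.** Suppose the blocks are bounded and a lower bound $\mu$ on the solver's contraction rate is known. Then $O(1/(\mu\log(1/\mu)))$ steps determine the squared error to within any fixed fraction of its initial value. The solver may have removed only a vanishing fraction of the error by then (Corollary 1).

Both horizons come from analytic continuation in the iteration count. With bounded blocks, the mean progress curve is controlled in a half-plane. With unrestricted blocks, it is controlled in every sector of half-angle less than $\pi/3$. Theorem 3 shows that the resulting loss of horizon is real.

**Remark 1 (earlier work).** Estimating an error by summing later step lengths goes back to Hestenes and Stiefel [4]. That approach must wait until the steps have been taken.

For coordinate rows and an all-ones initial error, $U$ counts newly discovered species. Good and Toulmin [5] studied that problem. Orlitsky, Suresh and Wu [6] proved its logarithmic horizon, and Polyanskiy and Wu [7] found its rates. Their estimators count repeated labels, which a general stream does not have. Conversely, rare species violate our moment condition, so neither set of results contains the other.

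Brown and Grabovsky [8] found the exponent $(2/\pi)\arcsin(1/t)$ for extrapolating completely monotone functions. Our first rate is their exponent at noise level $k^{-1/2}$. The work here is to show that it governs products of noncommuting random projections, uniformly in $t$, and to find what replaces it for large blocks. A related stability result for population ridge curves appears in [9]. Kong and Valiant [10] estimate attainable regression error before learning is possible, using entire observations.

Our weights come from a Carleman-type formula [11]. We split the second-moment recursion into mean and deviation parts, as in the last-iterate analysis of Dereziński and Dong [12].

## 2 Notation

We write $|y|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. The transpose $y^\top$ involves no conjugation, while $y^*$ does. Estimators carry a hat.

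Fix $t_0>1$ and put
$$\alpha(t)=\frac{\arcsin(1/t)}{\pi}.$$
Positive constants $C,c$, and the meaning of "$k$ large", may depend on $L$, $t_0$ and the parameter $\beta$ below. They depend on a block-size bound $p$ only where one is assumed. They never depend on $n$ or on the conditioning.

We use two inequalities of Burkholder [13]. Martingale differences $\xi_s$ in a Hilbert space satisfy
$$\Big\|\sum\xi_s\Big\|_4^2\le C\sum\|\xi_s\|_4^2. \tag{1}$$
Real martingale differences also satisfy
$$\mathbb E\Big(\sum\xi_s\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E[\xi_s^2\mid\text{past}]\Big)^2+C\sum\mathbb E\xi_s^4. \tag{2}$$

## 3 Problem Formulation & Algorithm

### 3.1 The GBRK iteration

Given a positive definite matrix $B$ and a starting point $x_0$, the iteration is
$$x_i=x_{i-1}-B^{-1}\tilde A_i^\top(\tilde A_iB^{-1}\tilde A_i^\top)^\dagger(\tilde A_ix_{i-1}-\tilde b_i). \tag{3}$$
Let $x^*$ be the solution closest to $x_0$ in the $B$-norm, and put $e_i=B^{1/2}(x_i-x^*)$. Let $P_i$ be the orthogonal projection onto the row space of $\tilde A_iB^{-1/2}$. Then
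$$e_i=(I-P_i)e_{i-1},\qquad d_i=|P_ie_{i-1}|^2,\qquad \Delta_j:=\sum_{i\le j}d_i=|e_0|^2-|e_j|^2 .$$
Thus $U=\Delta_K-\Delta_k$.

Write $P$ for a generic $P_i$ and $M=\mathbb EP$. All errors lie in the range of $M$, so we restrict to that range and assume $M$ is invertible. Define
$$T=I-M,\qquad D_i=P_i-M,\qquad m(y)=y^*My,\qquad S_\tau(y)=y^*\min(I,\tau M)\,y,$$
where the minimum is taken eigenvalue by eigenvalue. Note that $\mathbb ED_i=0$ and $\mathbb ED_i^2=MT$.

### 3.2 The moment condition

**Assumption 3.** For every $y\in\mathbb R^n$, $(\mathbb E|Py|^8)^{1/8}\le L\,m(y)^{1/2}$.

By Minkowski's inequality, the same bound holds for complex $y$. This assumption plays the role of the sub-Exponential assumption in [1]. Appendix A relates the two and gives examples with arbitrary condition number.

For $p\in\mathbb N\cup\{\infty\}$ and integer $K=tk$, define
$$R_p(k,t)=\inf_{\hat U}\ \sup\ \frac{\mathbb E|\hat U-U|}{\mathbb E\Delta_K}.$$
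The infimum is over possibly randomized functions of $d_1,\dots,d_k$. The supremum is over all dimensions, streams and starting points with $e_0\ne0$ that satisfy Assumptions 1–3 and $\operatorname{rank}\tilde A_i\le p$.

### 3.3 Streaming solver with forecasting

**Algorithm 1.** The inputs are $k$, $K=tk$, $\beta\ge1$ and $\lambda>0$.

1. Set $\ell=4+t^{-\beta}\log k$. Draw $h$ uniformly from the integers in $[0,k/\ell)$.
2. Set $u_0=\big(\tfrac{k-h}{K-h}\big)^\beta$, $\gamma=u_0/\ell$ and $v_0=\tfrac{u_0-\gamma}{1-\gamma}$. Define
$$z(v)=\frac{k-h}{(\gamma+(1-\gamma)v)^{1/\beta}},\qquad 
\chi(v)=\frac{4v_0^2\,\mathrm e^{\lambda\arccos v_0}}{\pi}\,\frac{\sin(\lambda\operatorname{arccosh}v)}{(v+v_0)^2(v-v_0)}. \tag{4}$$
3. Run (3) for $k$ steps and return
$$\hat U=\sum_{i=h+1}^k c_id_i,\qquad c_i=-1+\int_{\{v\ge1:\ z(v)\ge i-h\}}\chi(v)\,dv .$$

The weights do not depend on the stream, and the sum needs a single accumulator. The algorithm therefore replaces the flat window of a moving average by an oscillating one. The map $z$ sends $[1,\infty)$ to the observed times $(0,k-h]$, and it sends $v_0$ to the target time $K-h$.

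## 4 Consistency of the Forecast

We first continue the mean progress curve to complex times. We then show that the observed curve stays close to it. A contour integral combines these two facts.

### 4.1 Analytic Continuation of the Mean Curve

The first lemma identifies the scale on which errors are measured.

**Lemma 1.** Under Assumptions 1 and 2, $S_j(e_0)\le3\,\mathbb E\Delta_j$ for all $j\ge1$.

*Proof.* Let $\Pi$ be a product of $j$ independent factors $I-P_i$, and let $W_j=\mathbb E\,\Pi^\top\Pi$. Then $0\preceq W_j\preceq I$ and
$$W_j=TW_{j-1}T+\mathbb E[D_1W_{j-1}D_1]\preceq TW_{j-1}T+MT .$$
Iterating gives
$$W_j\preceq T^{2j}+\sum_{b<j}MT^{2b+1}\preceq T^{2j}+\tfrac12(I-T^{2j}).$$
Hence $I-W_j\succeq\frac12(I-T^{2j})\succeq\frac13\min(I,jM)$. Finally, $\mathbb E\Delta_j=e_0^\top(I-W_j)e_0$. ∎

On complex matrices, define
$$\mathcal L_0X=MX+XM,\qquad \Psi X=\mathbb E[PXP],\qquad \mathcal L=\mathcal L_0-\Psi .$$
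Then $X-\mathcal LX=\mathbb E[(I-P)X(I-P)]$. Put
$$V(z)=\mathrm e^{-z\mathcal L}I,\qquad G(z)=e_0^\top(I-V(z))e_0 .$$
The function $G$ is entire. For $\tau\ge0$ we have $G(\tau)=\mathbb E\Delta_{N_\tau}$, where $N_\tau$ is an independent Poisson variable of mean $\tau$.

**Lemma 2.** Let Assumptions 1 and 2 hold. For $\operatorname{Re}z>0$ and $\varphi=\arg z$,
$$|G(z)|\le(2+\kappa)\,\frac{S_{\operatorname{Re}z}(e_0)}{\cos\varphi}$$
in each of the following cases:

- (a) Assumption 3 holds, $\operatorname{rank}P\le p$, and $\kappa=pL^4$;
- (b) $|\varphi|<\pi/3$ and $\kappa=\big(1-\frac1{2\cos\varphi}\big)^{-1}$.

*Proof.* Duhamel's formula along the segment $[0,z]$ gives
$$V(z)=\mathrm e^{-2zM}+\int_0^z\mathrm e^{-\zeta M}\,\Psi\big(V(z-\zeta)\big)\,\mathrm e^{-\zeta M}\,d\zeta. \tag{5}$$
Diagonalizing $M$ shows that
$$|e_0^\top(I-\mathrm e^{-2zM})e_0|\le \frac{2S_{\operatorname{Re}z}(e_0)}{\cos\varphi},\qquad 
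\int_0^z m(\mathrm e^{-\zeta M}e_0)\,|d\zeta|\le\frac{S_{\operatorname{Re}z}(e_0)}{\cos\varphi}.$$
It therefore suffices to prove
$$|y^\top\Psi(V(\zeta))\,y|\le\kappa\,m(y)\qquad\text{for all } y\in\mathbb C^n,\ \zeta\in[0,z]. \tag{6}$$

*Case (b).* By Cauchy–Schwarz, $|u^*\Psi(X)v|\le\|X\|\sqrt{m(u)m(v)}$. For a unit vector $v$, the integral of $m(\mathrm e^{-\zeta M}v)$ along the whole ray is $1/(2\cos\varphi)$. Applying (5) at each point of the segment gives
$$\sup_{[0,z]}\|V\|\le1+\frac{1}{2\cos\varphi}\sup_{[0,z]}\|V\| .$$
Thus $\|V\|\le\kappa$ on the segment, and (6) follows.

*Case (a).* Use the Frobenius inner product, for which $\mathcal L_0$ and $\Psi$ are self-adjoint. Since
$$\langle X,\Psi X\rangle=\mathbb E\|PXP\|_F^2\le\tfrac12\mathbb E\big(\|PX\|_F^2+\|XP\|_F^2\big)=\tfrac12\langle X,\mathcal L_0X\rangle,$$
we have $\mathcal L\succeq\mathcal L_0/2\succ0$.

Let $Y=\mathbb E(Py)(Py)^\top$. Hölder's inequality and Assumption 3 give
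$$|u^*Yv|\le L^4m(y)\sqrt{m(u)m(v)}.$$
Hence $Y=L^4m(y)M^{1/2}ZM^{1/2}$ for some $Z$ with $\|Z\|\le1$. In an eigenbasis of $M$, with eigenvalues $\mu_i$,
$$\langle Y,\mathcal L^{-1}Y\rangle\le2L^8m(y)^2\sum_{i,j}|Z_{ij}|^2\frac{\mu_i\mu_j}{\mu_i+\mu_j}\le L^8m(y)^2\operatorname{tr}M .$$
The last step uses $\mu_i\mu_j/(\mu_i+\mu_j)\le(\mu_i+\mu_j)/4$ and the fact that the rows and columns of $Z$ have norm at most $1$.

Also $\langle I,\mathcal LI\rangle=\operatorname{tr}M\le p$. The operator $\mathrm e^{-\zeta\mathcal L}$ is a contraction that commutes with $\mathcal L$. Therefore
$$|y^\top\Psi(V(\zeta))y|=|\langle I,\mathrm e^{-\zeta\mathcal L}Y\rangle|\le\langle I,\mathcal LI\rangle^{1/2}\langle Y,\mathcal L^{-1}Y\rangle^{1/2}\le pL^4m(y).\qquad∎$$

### 4.2 Fluctuations about the Mean Curve

**Lemma 3.** Let Assumptions 1–3 hold, let $K\ge2$, and let $0\le\tau\le K$. Then $\mathbb E\Delta_K\le6K\,m(e_0)$ and
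$$\mathbb E|\Delta_{\lfloor\tau\rfloor}-G(\tau)|\le\eta\,m(e_0),$$
where we may take:

- (a) $\eta=C\sqrt K\log K$, if $\operatorname{rank}P\le p$;
- (b) $\eta=CK^{1-c_0}$ for any block size, with $c_0=c_0(L)\in(0,1)$.

*Proof.* We vary the strength of the randomness. For complex $w$ with $|w|\le5/4$, set
$$Q_i=T-wD_i,\qquad e_i=Q_ie_{i-1},\qquad \Delta_j=e_0^\top e_0-e_j^\top e_j,$$
and
$$X(w)=\Delta_{\lfloor\tau\rfloor}-\mathbb E\Delta_{N_\tau}.$$
The solver corresponds to $w=1$, so we must bound $\mathbb E|X(1)|$.

With $\Pi_s=Q_j\cdots Q_{s+1}$, telescoping gives
$$e_j=T^je_0-w\sum_{s=1}^j\Pi_sD_sT^{s-1}e_0. \tag{7}$$
The summands are martingale differences when $s$ runs backwards from $j$ to $1$.

**A bound on the whole disc.** We have
$$\mathbb E\,Q_1^*Q_1=T^2+|w|^2MT\preceq I-\tfrac7{16}M .$$
For any starting vector, it follows that $\mathbb E|e_j|^2\le|e_0|^2$ and $\sum_{j\ge0}\mathbb E\,m(e_j)\le3|e_0|^2$. Apply the second bound to each starting vector $D_sT^{s-1}e_0$ in (7). Orthogonality of the summands then gives
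$$\sum_{i<j}\mathbb E\,m(e_i)\le j\,m(e_0)+3|w|^2j\,m(e_0)\le6j\,m(e_0). \tag{8}$$
At $w=1$, this is the first claim of the lemma.

Since $I-Q_i=wP_i+(1-w)M$, we also have
$$\mathbb E|\Delta_i-\Delta_{i-1}|\le C\,\mathbb E\,m(e_{i-1}). \tag{9}$$
By (8) and (9), $X$ is an $L^1$-valued function that is continuous on the disc $|w|\le5/4$ and holomorphic inside it. Moreover,
$$\mathbb E|X(w)|\le CK\,m(e_0). \tag{10}$$

**Reduction to a fourth moment.** Suppose that, for a given $w$ and some $\varepsilon\in\{0,1/4\}$,
$$\|m(e_j)\|_2\le C(j+1)^\varepsilon m(e_0)\qquad\text{for all }j. \tag{11}$$
We claim that
$$\mathbb E|X(w)|\le CK^{1/2+\varepsilon}\log K\;m(e_0). \tag{12}$$
By (9), (11) and $\operatorname{Var}N_\tau=\tau$, the mean of $X(w)$ is at most $CK^{1/2+\varepsilon}m(e_0)$ in modulus. It remains to bound the variance.

Let $W_j=\mathbb E\,\Pi^\top\Pi$ for a product $\Pi$ of $j$ factors $Q_i$. Then $\|W_j\|\le1$ and
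$$W_j=T^{2j}+w^2\sum_{b<j}T^b\,\mathbb E[D_1W_{j-1-b}D_1]\,T^b .$$
By Cauchy–Schwarz, each expectation in this sum has the form $M^{1/2}ZM^{1/2}$ with $\|Z\|\le1$. Since $\|MT^b\|\le1/(b+1)$, we obtain
$$\|M^{1/2}W_jM^{-1/2}\|\le C\log(j+2). \tag{13}$$

The Doob martingale of $e_j^\top e_j$ is $e_i^\top W_{j-i}e_i$. Given $y=e_{i-1}$ and $W=W_{j-i}$, its $i$th increment is the centered version of
$$-2w(D_iy)^\top WTy+w^2(D_iy)^\top W(D_iy).$$
By Assumption 3 and (13), this has conditional $L^2$ norm at most
$$C\sqrt{m(y)\,m(WTy)}+C\,m(y)\le C\log K\;m(y).$$
Summing the variances and using (11) proves (12).

**Bounded blocks.** Take $w=1$ and a real unit vector $a$. Put
$$v_s=\Pi_s^\top a,\qquad \xi_s=v_s^\top D_sT^{s-1}e_0 .$$
Given $P_{s+1},\dots,P_j$, Assumption 3 bounds the $L^4$ norm of $\xi_s$ by $2L^2\sqrt{m(v_s)m(e_0)}$.

Because $v_{s-1}=(I-P_s)v_s$, we have $\sum_{r\le s}|P_rv_r|^2\le|v_s|^2\le1$. Hence
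$$\mathbb E\Big[\sum_{r\le s}m(v_r)\,\Big|\,v_s\Big]\le1,\qquad\text{and so}\qquad \mathbb E\Big(\sum_sm(v_s)\Big)^2\le2 .$$
Inequality (2) now gives
$$\|a^\top(e_j-T^je_0)\|_4^2\le C\,m(e_0).$$
Apply this to each eigenvector $a$ of $M$ and sum with the eigenvalues as weights. Since $\operatorname{tr}M\le p$, we obtain (11) with $\varepsilon=0$. Then (12) proves (a).

**Unrestricted blocks.** Let $a_j$ be the supremum of $\|m(e_j)\|_2$ over complex unit starting vectors. In (7), $\Pi_s$ is independent of $D_s$, and $\|D_sy\|_4\le2L\sqrt{m(y)}$. Thus (1) gives
$$\|m(e_j)\|_2\le2m(T^je_0)+C|w|^2\sum_{s=1}^ja_{j-s}\,m(T^{s-1}e_0). \tag{14}$$
For $|e_0|=1$, we have $m(T^se_0)\le1/(s+1)$ and $\sum_sm(T^se_0)\le1$. Splitting the sum at $s=j/2$ shows that
$$\sum_{s=1}^j(j-s+1)^{-3/4}m(T^{s-1}e_0)\le10(j+1)^{-3/4}.$$
Choose $w_0=w_0(L)\in(0,1)$ sufficiently small. For $|w|\le w_0$, induction in (14) gives $a_j\le4(j+1)^{-3/4}$. Substituting this back into (14), for general $e_0$, proves (11) with $\varepsilon=1/4$.

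By (12), $\mathbb E|X(w)|\le CK^{4/5}m(e_0)$ on $|w|=w_0$. The bound (10) holds on $|w|=5/4$. Hadamard's three-circles theorem, applied to the $L^1$-valued function $X$, proves (b) at $w=1$. ∎

### 4.3 Accuracy of the Estimator

**Lemma 4.** Let $0<v_0\le1/t_0$, and let $\chi$ be as in (4). Suppose $H$ is holomorphic near $\{\operatorname{Re}v\ge0\}$ and satisfies $|H(v)|\le a(1+|v|/v_0)$ there. Then
$$\Big|H(v_0)-\int_1^\infty H\chi\Big|\le3a\,\mathrm e^{-\lambda\arcsin v_0},\qquad \int_1^\infty|\chi|\le Cv_0^2\,\mathrm e^{\lambda\arccos v_0}.$$

*Proof.* Integrate
$$\frac1{2\pi i}\,H(v)\,\mathrm e^{\lambda(\arcsin v-\arcsin v_0)}\frac{4v_0^2}{(v+v_0)^2(v-v_0)}$$
around the right half-plane slit along $[1,\infty)$. By the residue theorem, the result is $H(v_0)$. The large arcs contribute nothing, because the integrand is $O(|v|^{-2})$.

On the two sides of the slit, $\arcsin v=\pi/2\pm i\operatorname{arccosh}v$. The slit therefore contributes $\int_1^\infty H\chi$. On the imaginary axis, $\arcsin v$ is imaginary, so the contribution is at most
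$$\frac{a\,\mathrm e^{-\lambda\arcsin v_0}}{2\pi}\int_{\mathbb R}\frac{4(1+|y|)}{(1+y^2)^{3/2}}\,dy=\frac8\pi\,a\,\mathrm e^{-\lambda\arcsin v_0}.$$
The bound on $\int|\chi|$ follows directly from (4). ∎

We now combine the lemmas.

**Theorem 1.** Let Assumptions 1–3 hold, let $k$ be large, and let $t_0\le t\le\log k$.

(a) If $\operatorname{rank}\tilde A_i\le p$, then Algorithm 1 with $\beta=1$ and $\lambda=(\log k)/\pi$ satisfies
$$\mathbb E|\hat U-U|\le C\Big(4+\frac{\log k}t\Big)^2k^{-\alpha(t)}\;\mathbb E\Delta_K .$$

(b) For any block size and any fixed $\beta>3/2$, Algorithm 1 with $\lambda=c_0(\log k)/\pi$ satisfies
$$\mathbb E|\hat U-U|\le Ck^{-c\,t^{-\beta}}\;\mathbb E\Delta_K .$$

*Proof.* Condition on $h$ and on the first $h$ blocks. Let $G$ be the mean curve started from $e_h$. Write $K'=K-h$ and $\Delta'_j=\Delta_{h+j}-\Delta_h$. Then
$$\hat U-U=\int_1^\infty\Delta'_{\lfloor z(v)\rfloor}\chi(v)\,dv-\Delta'_{K'} . \tag{15}$$

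We first bound $H(v)=G(z(v))$ for $\operatorname{Re}v\ge0$. There $|z(v)|\le\ell K'$, and
$$S_{\operatorname{Re}z}\le\max(1,\operatorname{Re}z/K')\,S_{K'} .$$
In case (a),
$$\frac1{\cos\arg z(v)}\le\frac{|\gamma+(1-\gamma)v|}{\gamma}\le\ell\Big(1+\frac{|v|}{v_0}\Big).$$
In case (b), $|\arg z(v)|\le\pi/(2\beta)<\pi/3$. In both cases, Lemma 2 gives
$$|H(v)|\le C\ell\,S_{K'}(e_h)\,(1+|v|/v_0).$$

Let $\theta=\arcsin(t^{-\beta})$. The definitions give
$$t^{-\beta}\big(1-(\beta+1)/\ell\big)\le v_0\le t^{-\beta}.$$
Since $\lambda t^{-\beta}\le\ell$, it follows that $\lambda\arcsin v_0\ge\lambda\theta-C$.

Replace $\Delta'$ by $G$ in (15) using Lemma 3, and then apply Lemma 4. The conditional mean of $|\hat U-U|$ is at most
$$C\ell\,\mathrm e^{-\lambda\theta}S_{K'}(e_h)+C\big(1+t^{-2\beta}\mathrm e^{\lambda(\pi/2-\theta)}\big)\,\eta\,m(e_h).$$
By Lemma 1, $\mathbb ES_{K'}(e_h)\le3\mathbb E\Delta_K$. Since $\mathbb E\,m(e_j)=\mathbb Ed_{j+1}$ and $h$ is uniform, $\mathbb E\,m(e_h)\le(\ell/k)\,\mathbb E\Delta_K$. Therefore
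$$\frac{\mathbb E|\hat U-U|}{\mathbb E\Delta_K}\le C\ell\,\mathrm e^{-\lambda\theta}\Big[1+\frac\eta k\big(t^{-2\beta}\mathrm e^{\lambda\pi/2}+\mathrm e^{\lambda\theta}\big)\Big].$$

In case (a), we have $\eta\le C\sqrt{tk}\log k$, $\mathrm e^{\lambda\pi/2}=\sqrt k$ and $\mathrm e^{\lambda\theta}=k^{\alpha(t)}$. Since $\alpha(t)\le\alpha(t_0)<1/2$, the bracket is at most $C\ell$.

In case (b), we have $\eta/k\le Ctk^{-c_0}$ and $\mathrm e^{\lambda\pi/2}=k^{c_0/2}$, so the bracket is bounded. Finally, $\theta\ge t^{-\beta}$, and the factor $\ell$ is absorbed by reducing $c$. ∎

When the contraction rate is known, a sufficiently distant forecast estimates the error itself.

**Corollary 1.** Let Assumptions 1–3 hold with $\operatorname{rank}\tilde A_i\le p$. Suppose the nonzero eigenvalues of $M$ are at least a known, sufficiently small $\mu$. Let $\mu^c\le\varepsilon\le1/2$, and take
$$k=\Big\lceil\frac{C\log^2(2/\varepsilon)}{\mu\log(1/\mu)}\Big\rceil,\qquad K=\Big\lceil\frac{\log(2/\varepsilon)}\mu\Big\rceil .$$
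Then the estimator of Theorem 1(a) satisfies
$$\mathbb E\,\big|\hat U-\|x_k-x^*\|_B^2\big|\le\varepsilon\,\|x_0-x^*\|_B^2 .$$

*Proof.* We have $|e_k|^2=U+|e_K|^2$, with $\mathbb E|e_K|^2\le(1-\mu)^K|e_0|^2\le\varepsilon|e_0|^2/2$. Also $\Delta_K\le|e_0|^2$.

Taking $C$ large makes $(\log k)/t$ at least any prescribed multiple of $\log(2/\varepsilon)$. Taking $c$ small then ensures $t\ge2$. Since $\alpha(t)\ge1/(\pi t)$, Theorem 1(a) bounds the remaining error by $\varepsilon|e_0|^2/2$. ∎

For fixed $\varepsilon$, we have $\mu k\to0$ as $\mu\to0$. If $e_0$ is an eigenvector of $M$ with eigenvalue $\mu$, then
$$\mathbb E|e_k|^2\ge|\mathbb Ee_k|^2=(1-o(1))|e_0|^2 .$$
In that case the size of the error is known before the solver has appreciably reduced it.

## 5 Limits of Forecasting

Both lower bounds compare two instances, labelled $+$ and $-$. They share the law of $\tilde A_i$ and differ only in the solution. We take $B=I$, $x_0=0$, $x^*=-e_0$, and blocks with orthonormal rows.

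We use the following two-point argument. Suppose that:

- the two laws of $(d_1,\dots,d_k)$ are within total variation distance $1/4$;
- there are numbers $u_\pm$ with $u_+-u_-\ge\Gamma$, such that $|U-u_\pm|\le\Gamma/4$ with probability at least $7/8$ in the respective instance.

In one instance, any $\hat U$ falls on the wrong side of $(u_++u_-)/2$ with probability at least $3/8$. In that instance, $\mathbb E|\hat U-U|\ge\Gamma/16$. If also $m(e_0)\le C$, then Lemma 3 bounds the normalized risk below by $c\Gamma/K$.

### 5.1 Single Rows

**Theorem 2.** There is an absolute constant $L_0$ such that, for $L\ge L_0$, all large $k$ and all $t\ge t_0$,
$$R_1(k,t)\ge c\Big(4+\frac{\log k}t\Big)^{-4}k^{-\alpha(t)} .$$

*Proof.* Put $\ell=4+(\log k)/t$ and $\lambda=(\log k)/\pi$.

**A curve that is small in the past.** Define
$$g(\sigma)=k^{-1/2}\cosh\Big(\lambda\arccos\frac1{t\sigma}\Big)\frac{\sigma^{23}}{(1+\sigma)^{25}} .$$
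On $(0,1/t]$ the hyperbolic cosine becomes an ordinary cosine. On $[1/t,1]$ it is at least half the corresponding exponential. Consequently,
$$|g|\le k^{-1/2}\ \text{ on }[0,1/t],\qquad g\ge0\ \text{ on }[1/t,1],\qquad g\ge ck^{-\alpha(t)}\ \text{ on }[1-c/\ell,1]. \tag{16}$$

The function $\cosh(\lambda\arccos v)$ is holomorphic off $(-\infty,-1]$. For $\operatorname{Re}v\ge-1/(t\ell)$, we have $\operatorname{Re}\arccos v\le\pi/2+2/(t\ell)$, so its modulus is at most $C\sqrt k$. Thus $g$ is holomorphic outside the circle
$$\mathcal C=\{\sigma:|\sigma+\ell/2|=\ell/2\},$$
and it vanishes at infinity. On $\mathcal C$,
$$\operatorname{Re}\sigma=-|\sigma|^2/\ell,\qquad |1+\sigma|^2\ge1+|\sigma|^2/2,\qquad |g(\sigma)|\le C\min(|\sigma|^{23},|\sigma|^{-2}).$$
Set $\nu(x)=\frac1{2\pi i}\oint_{\mathcal C}g(\sigma)\mathrm e^{x\sigma}d\sigma$, which is real. Cauchy's formula and the bounds above give
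$$g(\sigma)=\int_0^\infty\mathrm e^{-x\sigma}\nu(x)\,dx\quad(\sigma\ge0),\qquad |\nu(x)|\le C\min\big(1,(\ell/x)^{12}\big).$$
In particular, $\int(1+x^2)|\nu|\le C\ell^3$. For large $k$, the mass of $|\nu|$ beyond $k^{1/20}$ is at most $k^{-1/2}$.

Split $[0,k^{1/20}]$ into cells of length at most $k^{-1/4}$. In each cell, replace the positive and negative parts of $\nu$ by atoms at their barycenters. Multiply their masses by $\delta=c_1\ell^{-3}$, where $c_1$ is a small constant chosen below.

This gives $J\le Ck^{3/10}$ atoms at points $x_l>0$, with masses $\delta_l>0$, divided into two index sets $I_+$ and $I_-$. Define
$$f_\pm(\sigma)=1+\sum_{l\in I_\pm}\delta_l\,\mathrm e^{-x_l\sigma}.$$
Jensen's inequality and a second-order Taylor expansion in each cell give
$$\sum_l\delta_l(1+x_l^2)\le Cc_1,\qquad |f_+-f_--\delta g|\le Cc_1k^{-1/2}\ \text{ on }[0,1]. \tag{17}$$
We take $c_1$ small enough that $1\le f_\pm\le2$.

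**The stream.** Let $\mu_l=1-\mathrm e^{-x_l/(2K)}$ and $\Lambda=\operatorname{diag}(\mu_l)$. Then
$$\sum\mu_l\le Ck^{7/20}/K,\qquad \sum\mu_l^2\le Ck^{2/5}/K^2. \tag{18}$$
Draw $s\sim N(0,\Lambda)$ and put $\tilde s=s\,\mathbf 1\{|s|^2\le1/2\}$. Independently, draw $u$ uniformly from the unit sphere of $\mathbb R^{n'}$. The row is the unit vector
$$\big(\tilde s,\ \sqrt{1-|\tilde s|^2}\;u\big).$$
Its inner product with $(y,y')$ has second moment at least $\frac12(y^\top\Lambda y+|y'|^2/n')$ for large $k$. Its eighth moment is at most an absolute constant times $(y^\top\Lambda y+|y'|^2/n')^4$. Hence Assumption 3 holds with an absolute constant.

The initial error is $(y_0,y_0')$, where $|y_0'|^2=n'$. In instance $\pm$, the $l$th entry of $y_0$ is $\sqrt{\delta_l/\mu_l}$ for $l\in I_\pm$ and zero otherwise. Thus $m(e_0)\le2$.

Let $r_j$ be the signed residual at step $j$, so that $d_j=r_j^2$. Up to time $K$, we may replace the process by
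$$r_j=s_j^\top y_{j-1}+\varepsilon_j,\qquad y_j=y_{j-1}-r_js_j, \tag{19}$$
where the $\varepsilon_j$ are independent standard normal variables. The cost in total variation is $o(1)$, for three reasons:

- We have $\big||y_j'|-\sqrt{n'}\big|\le\sum_{i\le j}|r_i|$. As $n'\to\infty$, the conditional law of $u_j^\top y'_{j-1}$ therefore tends to $N(0,1)$ in total variation.
- Truncation of some $s_j$ occurs with probability at most $4K\,\mathbb E|s|^4$.
- Removing the factors $\sqrt{1-|\tilde s_j|^2}$ costs at most $K\,\mathbb E|s|^4$ in relative entropy.

By (18), $K\,\mathbb E|s|^4\le Ck^{-3/10}$. We take $n'$ sufficiently large and work with (19) from now on.

**The residual variance follows $f_\pm$.** Given the past, $r_{j+1}\sim N(0,F_j)$, where $F_j=1+y_j^\top\Lambda y_j$. Put $\bar y_j=(I-\Lambda)^jy_0$ and $\zeta_j=y_j-\bar y_j$. Then
$$1+\bar y_j^\top\Lambda\bar y_j=f_\pm(j/K),\qquad \zeta_j=-\sum_{i\le j}(I-\Lambda)^{j-i}(r_is_i-\Lambda y_{i-1}).$$
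The summands are martingale differences. Let $F_*=\max_{j\le K}\|F_j\|_2$, which is finite. For every fixed vector $b$, Gaussian moment bounds and (1) give
$$\|b^\top\zeta_j\|_4^2\le CKF_*\,b^\top\Lambda b .$$
Apply this to each term of
$$F_j-f_\pm(j/K)=2(\Lambda\bar y_j)^\top\zeta_j+\sum_l\mu_l\zeta_{j,l}^2 .$$
By (17), $\bar y_j^\top\Lambda^3\bar y_j\le\sum\delta_l\mu_l^2\le Cc_1/K^2$. Together with (18), this yields
$$\|F_j-f_\pm(j/K)\|_2\le C\sqrt{c_1F_*/K}+CF_*k^{2/5}/K .$$
For large $k$, it follows first that $F_*\le3$, and then that
$$\|F_j-f_\pm(j/K)\|_2\le C\sqrt{c_1}\,k^{-1/2}. \tag{20}$$

**Comparison of the instances.** For $F\ge1$ and $1\le f\le2$, the relative entropy of $N(0,F)$ with respect to $N(0,f)$ is at most $(F-f)^2$. Compare the law of $(r_1,\dots,r_k)$ in either instance with $\bigotimes_{j<k}N(0,f_+(j/K))$. By the chain rule and convexity, the relative entropy is at most
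$$\sum_{j<k}\mathbb E\big(F_j-f_+(j/K)\big)^2\le Cc_1,$$
where we used (16), (17) and (20). For small $c_1$, Pinsker's inequality gives the first condition of the two-point argument.

Now put $u_\pm=\sum_{j=k}^{K-1}f_\pm(j/K)$. The variables $r_{j+1}^2-F_j$ are martingale differences of bounded variance. With (20), this gives
$$\mathbb E|U-u_\pm|\le CKk^{-1/2}.$$
By (16) and (17),
$$u_+-u_-\ge cK\ell^{-4}k^{-\alpha(t)}-CKk^{-1/2}.$$
Since $\alpha(t)\le\alpha(t_0)<1/2$, both terms of order $Kk^{-1/2}$ are negligible. Markov's inequality gives the second condition with $\Gamma=cK\ell^{-4}k^{-\alpha(t)}$. ∎

### 5.2 Large Blocks

A projection that removes a small amount of squared error from one subspace can move almost the same amount into another. Large blocks allow long chains of such transfers, and these chains can imitate complex decay rates.

**Theorem 3.** There is an absolute constant $L_0$ with the following property. For $L\ge L_0$ and each fixed $\beta\in(1,3/2)$, there is $c>0$ such that
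$$R_\infty(k,t)\ge c\qquad\text{for all large }k\text{ and all }t\ge(\log k)^{1/\beta}.$$

*Proof.* **A chain.** Fix $0<\mu\le1/2$ and integers $J\ge0$ and $r\ge7$. Take orthogonal spaces $\mathcal H_0,\dots,\mathcal H_{J+1}$ with $\dim\mathcal H_j=r^j$, and put $\mathcal V_0=\{0\}$.

For $j=0,\dots,J$ in turn, draw a Haar-distributed isometry
$$O_j:\mathcal H_j\ominus\mathcal V_j\to\mathcal H_{j+1},$$
and call its range $\mathcal V_{j+1}$. Let $P$ project onto the sum of the mutually orthogonal spaces
$$\big\{\sqrt\mu\,u+\sqrt{1-\mu}\;O_ju:\ u\in\mathcal H_j\ominus\mathcal V_j\big\},\qquad j=0,\dots,J .$$
Write $y=(y_j)$ with $y_j\in\mathcal H_j$, and let $y_j^\parallel$ be the component of $y_j$ in $\mathcal V_j$. Then
$$|Py|^2=\sum_{j\le J}\big|\sqrt\mu\,(y_j-y_j^\parallel)+\sqrt{1-\mu}\;O_j^\top y_{j+1}\big|^2 .$$
This is at most $2\sum_{j\le J}\big(\mu|y_j|^2+|y_{j+1}^\parallel|^2\big)$. The cross terms have mean zero, so its mean is at least a quarter of the mean of that bound.

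Each $|y_j^\parallel|^2$ is a multiple of a Beta variable whose $L^4$ norm is at most an absolute constant times its mean. Minkowski's inequality therefore gives Assumption 3 with an absolute constant. It also shows that direct sums preserve this constant.

As $r\to\infty$, the component of the current error in each freshly drawn $\mathcal V_j$ tends to zero in probability. One step thus replaces $y_j$, for $j\le J$, by
$$(1-\mu)y_j-\sqrt{\mu(1-\mu)}\;O_{j-1}(y_{j-1}-y_{j-1}^\parallel)+o(1),$$
where the second term is absent for $j=0$. The two terms are asymptotically orthogonal.

Start from a unit vector in $\mathcal H_0$. After $i$ steps, the squared norms $|y_j|^2$ converge in probability to numbers $E_j(i)$ satisfying
$$E_j(i+1)=(1-\mu)^2E_j(i)+\mu(1-\mu)E_{j-1}(i),\qquad E_{-1}=0. \tag{21}$$
Use (21) to define $E_j(i)$ for all $j\ge0$, and put
$$A_{\mu,J}(i)=\sum_{j\le J}E_j(i)\in[0,1].$$
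A chain with initial squared error $\delta/\mu$ in $\mathcal H_0$ contributes $\delta A_{\mu,J}(i)$ to $d_{i+1}$ in the limit.

**Chains imitate complex rates.** Put $\psi=\pi/(2\beta)\in(\pi/3,\pi/2)$, and choose $\vartheta\in(\pi/2-\psi,\pi/6)$. Let
$$\omega=\mathrm e^{i\vartheta},\qquad q=1-\omega^2 .$$
Then $|q|=2\sin\vartheta<1$ and $2-q=2\omega\cos\vartheta$. The recursion (21) gives
$$(1-q)\sum_{J\ge0}q^JA_{\mu,J}(i)=\sum_{j\ge0}q^jE_j(i)=\big((1-\mu)^2+q\mu(1-\mu)\big)^i .$$
The base of this power differs from $\mathrm e^{-(2-q)\mu}$ by $O(\mu^2)$. Both numbers have modulus at most $\mathrm e^{-\mu}$, so their $i$th powers differ by $O(\mu)$, uniformly in $i$. For $0<x\le K/2$ and $\mu=x/(2K\cos\vartheta)$, we conclude that
$$(1-q)\sum_{J\ge0}q^JA_{\mu,J}(i)=\mathrm e^{-x\omega i/K}+O(x/K). \tag{22}$$
Here the index $i$ counts steps.

Now take
$$g(\sigma)=\sigma^2(1+\sigma)^{-4}\exp(-\sigma^{-\beta}).$$
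On $|\arg\sigma|\le\psi$, we have $|g(\sigma)|\le\min(|\sigma|^2,|\sigma|^{-2})$. Let $\mathcal R$ be the outward ray of argument $\psi$. Cauchy's formula on the sector gives
$$g(\sigma)=\frac1\pi\operatorname{Im}\int_{\mathcal R}\frac{g(\zeta)}{\sigma-\zeta}\,d\zeta\qquad(\sigma>0).$$
Since $\psi+\vartheta>\pi/2$, we have $\operatorname{Re}(\omega\zeta)\le-c|\zeta|$ on $\mathcal R$. Substituting $(\sigma-\zeta)^{-1}=\omega\int_0^\infty\mathrm e^{-x\omega(\sigma-\zeta)}dx$ yields
$$g(\sigma)=\operatorname{Im}\int_0^\infty\mathrm e^{-x\omega\sigma}\nu(x)\,dx,\qquad \nu(x)=\frac\omega\pi\int_{\mathcal R}g(\zeta)\mathrm e^{x\omega\zeta}d\zeta .$$
The bound on $g$ gives $\int(1+x)|\nu(x)|\,dx\le C$.

Discard $x>K/2$, at a cost of $O(1/K)$, and insert (22). This expresses $g(i/K)$, up to $O(1/K)$, as an integral of $A_{\mu,J}(i)$ against a real signed measure of bounded total variation.

Each $A_{\mu,J}(i)$ is bounded and continuous in $\mu$. We may therefore replace that measure by finitely many atoms, with a further error of at most $1/K$ for every $i<K$. Separating the two signs gives finite sums
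$$f_\pm(i)=\sum_{l\in I_\pm}\delta_lA_{\mu_l,J_l}(i),\qquad \delta_l>0,\qquad \sum_l\delta_l\le C,$$
such that
$$f_+(i)-f_-(i)=g(i/K)+O(1/K)\qquad(0\le i<K). \tag{23}$$

**The two instances.** Take the independent direct sum of all these chains. In instance $\pm$, give chain $l\in I_\pm$ the initial squared error $\delta_l/\mu_l$, and give the other chains zero error.

Add one further independent summand: a uniformly random rank-six projection in $\mathbb R^r$, acting on an initial error of squared norm $r$. Assumption 3 holds with an absolute constant, and $m(e_0)\le C$.

As $r\to\infty$, the contributions of the last summand to $d_1,\dots,d_K$ converge in total variation to independent $\chi_6^2$ variables $Z_i$. The chain contributions are independent of these and converge in probability to $f_\pm(i)$. Translation is continuous in $L^1$. Hence the law of $(d_{i+1})_{i<K}$ converges in total variation to that of
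$$\big(f_\pm(i)+Z_i\big)_{i<K}.$$

The square root of the $\chi_6^2$ density is proportional to $x\mathrm e^{-x/4}\mathbf 1_{x>0}$, which has a square-integrable derivative. A shift by $a$ therefore has squared Hellinger distance $O(a^2)$.

For $i<k$, we have $g(i/K)\le\exp(-t^\beta)\le1/k$. By (23), the limiting laws of the first $k$ observations have squared Hellinger distance $O(1/k)$.

On the other hand, $g\ge0$ on $[0,1]$ and $g\ge c$ on $[1/2,1]$. Thus the limiting means of $U$ differ by at least $cK$, while the standard deviations are $O(\sqrt K)$. For large $r$, the two-point argument applies with $\Gamma=cK$. ∎

We can now state the two forecasting laws together.

**Corollary 2.** Fix $L\ge L_0$ and $t_0>1$, and let $t\ge t_0$.

(a) For each fixed $p<\infty$ and all large $k$, with $\ell=4+(\log k)/t$,
$$c\,\ell^{-4}k^{-\alpha(t)}\le R_p(k,t)\le C\ell^2k^{-\alpha(t)} .$$
In particular, $R_p(k,t)\to0$ if and only if $t=o(\log k)$.

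(b) For each $\delta>0$, $R_\infty(k,t)\to0$ if $t\le(\log k)^{2/3-\delta}$. It stays bounded away from zero if $t\ge(\log k)^{2/3+\delta}$.

*Proof.* Combine Theorems 1–3. For $t>\log k$, the upper bound in (a) follows from the forecast $\hat U=0$. The threshold in (a) follows from $1/(\pi t)\le\alpha(t)\le1/(2t)$. For (b), take $\beta$ sufficiently close to $3/2$ from the appropriate side. ∎

## 6 Conclusion

Under Assumptions 1–3, the step lengths of a streaming Kaczmarz solver determine its progress well beyond the observed run. They do so up to a logarithmic factor in time for bounded blocks. For unrestricted blocks, the factor is the two-thirds power of the logarithm, up to $o(1)$ in the exponent. No stopping rule that sees only these lengths can forecast the gain from running longer than this with vanishing worst-case error.

The guarantees concern a fixed observation time and a consistent stream, and we have not optimized their constants. The lower bounds do not cover trackers that also inspect the rows. Theorem 3 uses block sizes that grow rapidly with $k$. Intermediate block sizes, and the exact error exponent for unrestricted blocks, remain open.

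## Appendix A Areas of Application

**Proposition 1.** Assumption 3 holds in each of the following settings.

(a) The stream satisfies the sub-Exponential assumption of [1] with parameters $(\sigma,\omega)$, and the nonzero singular values of $\tilde A_iB^{-1/2}$ lie almost surely in $[s_1,s_2]\subset(0,\infty)$. Here $L\le C(\sigma,\omega)s_2/s_1$. This includes unit-norm single rows with $B=I$.

(b) $B=I$, and each block is one row $a\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma\ge18\|\Sigma\|>0$. Here $L$ is an absolute constant, whatever the condition number of $\Sigma$.

*Proof.* (a) The sub-Exponential assumption bounds the $L^4$ norm of $|\tilde A_iB^{-1/2}y|^2$ by $C(\sigma,\omega)$ times its mean. The claim follows from
$$s_1|P_iy|\le|\tilde A_iB^{-1/2}y|\le s_2|P_iy| .$$

(b) Scale so that $\operatorname{tr}\Sigma=1$. Concavity of the logarithm gives
$$\mathbb E\,\mathrm e^{-s|a|^2}=\det(I+2s\Sigma)^{-1/2}\le(1+s/9)^{-9}.$$
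Integrating against $s^7\,ds$ bounds $\mathbb E|a|^{-16}$ by an absolute constant. Since $|Py|=|a^\top y|/|a|$, Cauchy–Schwarz gives
$$\mathbb E|Py|^8\le C(y^\top\Sigma y)^4,\qquad \mathbb E|Py|^2\ge\frac{(\mathbb E|a^\top y|)^2}{\mathbb E|a|^2}=\frac2\pi\,y^\top\Sigma y.\qquad∎$$
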